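# The Cost of Making a POMDP Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POMDP-lite is a partially observable Markov decision process (POMDP) whose hidden variables stay constant or evolve deterministically. This condition restricts how a model is written, and a task written with random hidden dynamics may still have an equivalent POMDP-lite model. We determine how hard it is to recognize such tasks and how large their models must be. Recognition is coNEXP-complete. Whenever an equivalent POMDP-lite exists, there is one of doubly exponential size with a constant hidden parameter, and doubly exponential size is sometimes necessary. Both lower bounds hold with only two observations.

## I. INTRODUCTION

A robot with noisy sensors plans with a model of what it cannot see, and one task can be modeled in many ways. The POMDP [12] is the standard general model, but planning with it is intractable. Chen, Frazzoli, Hsu and Lee [5] identified the subclass *POMDP-lite*, in which the hidden variables have no random dynamics. Such a model amounts to a family of Markov decision processes (MDPs) with an unknown index. They used this fact to plan in tasks with as many as $10^{20}$ states. They also noted that the one-shot Tiger game belongs to the subclass, while the repeated game does not.

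A task may belong to the subclass without appearing to. Consider a problem we call *Doorway*. A robot waits at a door and observes only whether it is blocked or free. There are three hidden kinds of blockage, with the transition probabilities below. A free door stays free.

| from \ to | $s_1$ | $s_2$ | $s_3$ | free |
|---|---|---|---|---|
| $s_1$ | $1/4$ | $0$ | $0$ | $3/4$ |
| $s_2$ | $0$ | $1/2$ | $0$ | $1/2$ |
| $s_3$ | $0$ | $\rho$ | $1/4$ | $3/4-\rho$ |

The task starts in $s_3$, so the hidden state changes at random. The door stays blocked for $t$ steps with probability $(1-4\rho)4^{-t}+4\rho\,2^{-t}$. If $f_i$ denotes the law of the observations from $s_i$, then

$$f_3=(1-4\rho)f_1+4\rho f_2. \tag{1}$$

For $\rho\le 1/4$, Doorway is therefore indistinguishable from a task in which $s_1$ or $s_2$ is drawn once at the start. That task is a POMDP-lite. For $\rho>1/4$, we will see that no POMDP-lite of any size is equivalent to Doorway.

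Call a POMDP *lite* if it has an equivalent POMDP-lite model. We ask what it costs to uncover this structure, and prove three results.

- *Characterization.* A POMDP is lite exactly when it passes a test that repeats pieces of history of at most exponential length (Theorem 1).
- *Complexity.* Deciding whether a POMDP is lite is coNEXP-complete (Theorem 2).
- *Size.* The smallest equivalent POMDP-lite has doubly exponential size in the worst case (Theorem 3).

The test generalizes (1). Repeating a piece of history separates a prediction into components that decay at different rates. In a lite task, these components have positive weight, and they can be separated further only a bounded number of times. Both lower bounds exploit the requirement of positive weight.

## II. RELATED WORK

Over a fixed finite horizon, all the randomness of a POMDP can be moved into its initial state [1], [16]. We require one finite model for all horizons. Fijalkow et al. [9] study *posterior-deterministic* POMDPs, in which the state, action and observation determine the next state, and show that their reachability values can be approximated. By Theorem 1(b), a POMDP is lite exactly when it is equivalent to such a model. Diaconis and Freedman [8] characterize mixtures of Markov chains, assuming recurrence and a given observable state.

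The closest technical work concerns weighted automata over the rationals. Bell and Smertnig [2] decide equivalence to a *single* deterministic automaton. Jecker, Mazowiecki and Purser [11] place that problem in PSPACE for polynomially ambiguous automata, and [7] obtains PSPACE in general. Puch and Smertnig [19] decide equivalence to a finitely ambiguous automaton when all transition matrices are invertible. Daviaud et al. [6] study unions of deterministic automata, where the values of different runs are not added.

Our problem concerns *nonnegative sums* of deterministic automata, with no prescribed number of terms and no invertibility assumption. We know of no published complexity or size bound for it.

We borrow several tools. The use of pumping, and of a buffer that is shortened when full, follows [11]. Factorization into words of equal rank is classical [17]. Comparing strings through their numerical values is standard for probabilistic automata [18]. Our size bound combines rectangle covering [20] with a Fourier estimate in the spirit of Hatami, Hosseini and Lovett [10].

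## III. LITE POMDPs

### A. Definition

A POMDP is given by finitely many states, actions $A$ and observations $O$, with a rational initial belief, rational probabilities, and rational rewards in $[0,1]$. A *history* is a word over $\Sigma=A\times O$. Let $f(w)$ be the probability of the observations in $w$ when the actions in $w$ are executed.

A POMDP-lite [5] has states $(x,\theta)$ in a finite set $X\times\Theta$, where $x$ is observable and $\theta$ is hidden. After action $a$, the next $x'$ is drawn from $P(\cdot\mid\theta,x,a)$, the next $\theta'$ is a function of $(\theta,x,a)$, and the observation is drawn from $P(\cdot\mid\theta',x',a)$. We allow real probabilities and real rewards in $[0,1]$. The *size* of the model is $|X||\Theta|$.

**Definition 1.** A POMDP-lite is *equivalent* to a POMDP with the same actions and observations if:

1. its observable state is almost surely determined by the history;
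2. the two models give every history the same probability;
3. they give every action the same expected reward after every possible history.

A POMDP is *lite* if some POMDP-lite is equivalent to it.

Every policy has the same value in equivalent models. The first condition lets $x$ serve as memory, but prevents it from giving the robot a new sensor.

Rewards can be removed from the problem. Add two absorbing states, each announced by a new observation. For each action $a$, add a probe action that leads to the first of them with probability $R(s,a)$, and otherwise to the second. An equivalent POMDP-lite can be extended in the same way. Conversely, the probe probabilities in a model of the extended process define rewards for the original actions. From now on we therefore only need to match $f$.

For $g:\Sigma^*\to\mathbb R$, define the *residual* $g\cdot u$ by $(g\cdot u)(w)=g(uw)$. The *mass* of $g$ is its value $g(\varnothing)$ on the empty word. Let $V$ be the real span of the residuals of $f$. Its dimension $n$ is at most the number of states. Every $g\in V$ satisfies

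$$\sum_{o}g(w(a,o))=g(w)\qquad\text{for all }w,a. \tag{2}$$

In particular, a nonzero nonnegative element of $V$ has positive mass.

We identify $V$ with row vectors using a basis of residuals, so that $g\cdot u=gM_u$. The matrices $M_\sigma$, the coordinates of $f$ and the mass functional are rational and computable in polynomial time [4].

A function is *sequential* if its residuals lie on finitely many lines through the origin. Let $\mathcal L$ be the set of finite sums of nonnegative sequential functions. It is closed under sums, pointwise products and residuals. It contains all nonnegative functions that have finite support or depend only on the state reached by a deterministic finite automaton (DFA).

Let $\omega(g)$ be the least number of sequential functions, of any sign, whose sum is $g$. Then $\omega$ is subadditive and $\omega(g\cdot u)\le\omega(g)$.

Suppose the residuals of $h$ lie on $k$ lines. For any word $y$, one of $h,h\cdot y,\dots,h\cdot y^k$ is zero, or two of them are proportional. Hence, for every positive multiple $p$ of $k!$,

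$$h\cdot y^{pt}=\mu^t h'\qquad(t\ge1) \tag{3}$$

for some real $\mu\ne0$ and sequential $h'$. If $h\ge0$, we can take $\mu>0$ and $h'\ge0$.

### B. Equivalent Transformation to a POMDP-lite

Fix the constants

$$e=(2n^4)!,\qquad K=(6en^2+1)^{4n^2},\qquad D=(4K+4)^n.$$

All three are at most $2^{\mathrm{poly}(n)}$.

**Definition 2.** A word $y$ *resolves* $g\in V$ if

$$g\cdot y^{et}=\sum_{j=1}^k\lambda_j^t\,g_j\qquad(t\ge1),$$

where $k\ge0$, the $\lambda_j$ are distinct positive numbers, and each $g_j\in V$ has positive mass. The $g_j$ are the *modes*. If $k\ge2$, we say that $y$ *splits* $g$.

Comparing consecutive values of $t$ gives $g_jM_y^e=\lambda_jg_j$, and thus $g-\sum_jg_j\in\ker M_y^e$. The modes are therefore the nonzero spectral projections of $g$ for the nonzero eigenvalues of $M_y^e$. There are at most $n$ of them. The empty word resolves $g$ exactly when $g$ is zero or has positive mass.

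**Definition 3.** The function $f$ is a *node* of depth $0$. If $g$ is a node of depth $i$ and $y$ splits $g\cdot u$, each resulting mode is a node of depth $i+1$. The POMDP *passes the test* if:

1. $y$ resolves $g\cdot u$ for every node $g$ and all words $u,y$;
2. there is no node of depth $2^n$.

The *short test* is defined in the same way, with $|u|,|y|\le D$ throughout.

**Theorem 1.** *The following are equivalent:*

- *(a) the POMDP is lite;*
- *(b) $f\in\mathcal L$;*
- *(c) the POMDP passes the test;*
- *(d) the POMDP passes the short test.*

*When they hold, there is an equivalent POMDP-lite with constant $\theta$.*

The proof uses three lemmas. All lemmas in this paper are proved in the appendix.

**Lemma 1 (Budget).** *If $f\in\mathcal L$, then $\omega(g)\le2^n$ for every $g\in V$.*

**Lemma 2 (Modes).** *Every word resolves every $g\in V\cap\mathcal L$. The modes belong to $\mathcal L$ and satisfy $\sum_j\omega(g_j)\le\omega(g)$.*

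**Lemma 3 (Shorten or split).** *Let $g\in V$ and $|w|=D$, with $g\cdot w\ne0$. At least one of the following holds.*

- *(i) $g\cdot w$ is a multiple of $g\cdot w'$ for some word $w'$ with $|w'|<D$.*
- *(ii) There are a factorization $w=uz$ with $u$ nonempty and a word $y$ with $|y|\le D$, such that $g\cdot u$ lies in the image of $M_y^e$ and is not an eigenvector of it.*

*Proof of Theorem 1.* (a)⇒(b). Start the POMDP-lite in a reachable state $(x,\theta)$. The subsequent history determines all later observable states, and hence all later hidden values. Every residual of the resulting law is thus a multiple of the law from a single state. So this law is sequential, and $f$ is a mixture of such laws.

(b)⇒(c). By Lemma 2, every node lies in $\mathcal L$ and the first condition holds. Each mode has $\omega\ge1$, so a split strictly decreases $\omega$. By Lemma 1, the depth stays below $2^n$.

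(c)⇒(d) is immediate.

(d)⇒(a). A *token* is a triple $(g,w,I)$, where $g$ is a node of the short test, $|w|<D$, $g\cdot w\ne0$, and $I\subseteq[0,1)$ is an interval. Its *prediction* is $h=(g\cdot w)/g(w)$.

The test with empty $y$ shows that $g\cdot v$ is zero or has positive mass whenever $|v|\le D$. Hence $h$ is well defined. By (2), the numbers $h((a,o))$ form a distribution over $o$ for each $a$.

We begin with the token $(f,\varnothing,[0,1))$. When a letter $\sigma$ is read, a token $(g,w,I)$ is updated by the first applicable rule, where $v=w\sigma$.

1. If $g\cdot v=0$, delete the token.
2. If $|v|<D$, replace it by $(g,v,I)$.
3. If Lemma 3(i) gives a shorter word $v'$, replace it by $(g,v',I)$.
4. Otherwise, take $v=uz$ and $y$ from Lemma 3(ii), and let $g_j$ be the modes of $g\cdot u$. Create a token $(g_j,z,I_j)$ for each $j$ with $g_j\cdot z\ne0$. The intervals $I_j$ partition $I$, with $|I_j|/|I|=g_j(z)/g(v)$.

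All choices in these rules are fixed in advance.

To justify the last rule, note that $g\cdot u-\sum_jg_j$ lies in both the image and the kernel of $M_y^e$. These spaces meet only in zero, since $e\ge n$. Thus $g\cdot u=\sum_jg_j$. As $g\cdot u$ is not an eigenvector, there are at least two modes, so they are nodes. Finally, $g\cdot v=\sum_jg_j\cdot z$, so the stated proportions are positive and sum to one.

Under every rule, the successor tokens have predictions $h_j$ and intervals $I_j$ satisfying

$$h\cdot\sigma=h(\sigma)\sum_j\frac{|I_j|}{|I|}\,h_j. \tag{4}$$

A token descends from the initial one through fewer than $2^n$ splits. It is determined by its current word, together with the word $v$ and index $j$ at each split. So the number of tokens that can ever arise is at most

$$N=(|\Sigma|+1)^D\,(n|\Sigma|^D+1)^{2^n}. \tag{5}$$

Let $x$ consist of the current set of tokens and the last observation. It is a function of the history. Draw $\theta$ uniformly from $[0,1)$ and keep it fixed. At each step, the token whose interval contains $\theta$ generates the observation according to its prediction. States with no such token have probability zero and can be defined arbitrarily.

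By (4) and induction on the length of the future history, a token with $\theta$ uniform on its interval generates exactly the law $h$. The initial token therefore generates $f$. Only the position of $\theta$ among the finitely many interval endpoints matters, so we can take $|\Theta|\le2N$. This is the required POMDP-lite. ∎

### C. Algorithm

A failure of the short test is witnessed by a single path of nodes. Algorithm 1 guesses this path. It also tracks the number field containing the current node, which keeps exact arithmetic affordable.

**Algorithm 1** (nondeterministic)

1. Set $g\leftarrow f$ and $\mathbb K\leftarrow\mathbb Q$.
2. Repeat steps 3–7 a total of $2^n$ times.
3. Guess words $u,y$ of length at most $D$.
4. If $y$ does not resolve $g\cdot u$, return "not lite".
5. If there are fewer than two modes, halt without an answer.
6. Guess a mode $g_j$. Set $g\leftarrow g_j$ and $\mathbb K\leftarrow\mathbb K(\lambda_j)$.
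7. If $[\mathbb K:\mathbb Q]>2^n$, return "not lite".
8. After the last repetition, return "not lite".

## IV. ANALYSIS

We now show that exponential witnesses and doubly exponential models are of the right order.

### A. Complexity and Model Size

**Theorem 2.** *Deciding whether a POMDP is lite is coNEXP-complete. Hardness holds with two observations and zero rewards.*

**Theorem 3.** *A lite POMDP of description length $\ell$ has an equivalent POMDP-lite with constant $\theta$ and size at most $2^{2^{\mathrm{poly}(\ell)}}$. Conversely, there are lite POMDPs with two observations and description length $\mathrm{poly}(d)$ for which every equivalent POMDP-lite has size $2^{\Omega(2^d)}$.*

The lower bound on size allows the hidden variable to change deterministically.

Both lower bounds use automata with nonnegative rational initial, transition and final weights. The value of a word is the sum, over its runs, of the product of the weights along the run.

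Call such an automaton *thin* if, whenever a state has several successors under some letter, it cannot be revisited after that letter is read there. DFAs are thin. The usual union and product constructions preserve thinness. So a fixed polynomial with nonnegative rational coefficients in the values of thin automata is computed by a thin automaton of polynomial size.

The next lemma uses Doorway to subtract one such automaton from another.

**Lemma 4 (Embedding).** *Suppose we are given thin automata computing $P$ and $Q$, and a list of DFAs whose common language $\mathcal R$ is finite. In polynomial time we can build a POMDP with two observations and zero rewards such that:*

- *(i) it is lite if and only if $P\ge Q$ on $\mathcal R$;*
- *(ii) if it has an equivalent POMDP-lite of size $r$, there are nonnegative functions $\alpha_i,\beta_i$ with*

$$(P-Q)(ww')=\sum_{i=1}^r\alpha_i(w)\beta_i(w')\qquad\text{whenever }ww'\in\mathcal R.$$

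Thin automata can read numbers with exponentially many digits. A *layout word of depth $k$* is built as follows. Start with one marker of level $0$. For $j=1,\dots,k$, insert the two level-$j$ markers $\mathsf L_j\mathsf R_j$ after each marker of level $j-1$. Finally, insert an arbitrary *cell letter* after each marker of level $k$. The word has $2^k$ cells, arranged as the leaves in a traversal of a binary tree.

**Lemma 5 (Long numbers).** *The layout words of depth $k\ge1$ form the common language of $k+2$ DFAs with $O(1)$ states each.*

*Fix a base $\tau\ge2$, a digit in $\{0,\dots,\tau-1\}$ for each cell letter, and a DFA whose current state says whether the next cell is counted. In time polynomial in $k$ and these data, we can build a thin automaton whose value on a layout word is the integer spelled by the counted cells, least significant digit first.*

### B. Proof of Theorem 2

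*Membership.* If the POMDP is not lite, it fails the short test, and some run of Algorithm 1 returns "not lite".

Suppose it is lite. By Theorem 1, steps 4 and 8 never return. After $m$ repetitions, the current node is

$$g=fM_{u_1}\Pi_1\cdots M_{u_m}\Pi_m\ne0, \tag{6}$$

where $\Pi_i$ is the spectral projector of $M_{y_i}^e$ for the chosen eigenvalue $\lambda_i$.

Keep the words fixed and vary the tuple of nonzero eigenvalues. By Lemmas 1 and 2, the sum of $\omega$ over all the resulting products (6) is at most $2^n$. So at most $2^n$ tuples give a nonzero product. Since the matrices $M_u$ are rational, every embedding of $\mathbb K=\mathbb Q(\lambda_1,\dots,\lambda_m)$ into $\mathbb C$ gives a different such tuple. Thus $[\mathbb K:\mathbb Q]\le2^n$, and step 7 never returns either.

It remains to bound the running time on any input. The entries of $M_u$ and $M_y^e$ have exponentially many bits. At the start of a repetition, $\mathbb K$ has degree at most $2^n$. It is generated by at most $n$ of the $\lambda_i$, since each proper extension at least doubles the degree. Adjoining all eigenvalues of the current $M_y^e$ gives a field of degree at most $n!\,2^n$. This field has at most $2n$ generators, each of degree at most $n$ and exponential bit length.

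Finding a primitive element, factoring, arithmetic, and tests of realness and sign in this field take time polynomial in the degree and bit lengths [13], [14]. In each repetition we can recompute (6) from scratch. It is a product of exponentially many matrices of exponential bit length, so this takes exponential time. Steps 4 and 5 are then linear algebra and sign tests. Hence being lite is in coNEXP.

*Hardness.* The following tiling problem is NEXP-complete (see [3]). We are given tile types $1,\dots,\tau-1$, horizontal and vertical compatibility relations, and $d$ in unary. We ask whether the $2^d\times2^d$ square can be tiled compatibly with tile $1$ in its first cell.

Use layout words of depth $2d$, with each marker of level $d$ starting a row. A cell letter is a pair $(t,c)$. Here $t$ is a tile, and the *claim* $c$ is either $0$ or a tile that may follow $t$ vertically. One further DFA checks the first tile and horizontal compatibility within rows. Let $\mathcal R$ be the set of layout words that it accepts.

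Let $\Phi_1$ be the base-$\tau$ integer spelled by all the claims. Let $\Phi_2$ be the integer spelled by the tiles outside the first row. Lemma 5 gives thin automata for both.

We have $\Phi_1=\Phi_2$ exactly when every claim outside the last row equals the corresponding tile in the next row, and all claims in the last row are $0$. So a tiling exists exactly when $\Phi_1=\Phi_2$ for some word of $\mathcal R$.

Put $P=\Phi_1^2+\Phi_2^2$ and $Q=2\Phi_1\Phi_2+1$. Then $P-Q=(\Phi_1-\Phi_2)^2-1$. By Lemma 4, the resulting POMDP is lite exactly when no tiling exists. ∎

### C. Proof of Theorem 3

The lower bound needs a polynomial that has no short decomposition into nonnegative products.

**Lemma 6 (Nonnegative rank).** *Let $J\ge2$ be an integer and $m=J^4$. Suppose that $\alpha_i,\beta_i\ge0$ and*

$$(b_2-a_1b_1-a_2)^2=\sum_{i=1}^r\alpha_i(a_1,a_2)\,\beta_i(b_1,b_2)$$

*for all integers $0\le a_1,b_1<m$, $0\le a_2<m^2$ and $0\le b_2<3m^2$. Then $r\ge J/(90\log_2J)$.*

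*Proof of Theorem 3.* For the upper bound, use the model from Theorem 1. By Lemma 2, the sum of $\omega(g)$ over the current tokens $(g,w,I)$ never increases. By Lemma 1, at most $2^n$ tokens are therefore present at once. So $|X|\le(|O|+1)(N+1)^{2^n}$ and $|\Theta|\le2N$, and the bound follows from (5).

For the lower bound, let $d\ge4$, and let $\mathcal R$ consist of the layout words of depth $d+2$ with binary cells. The markers of level $2$ divide a word into four blocks of $2^d$ cells. These spell integers $a_1,a_2,b_1,b_2$, in that order. By Lemma 5,

$$P=(a_1b_1+a_2)^2+b_2^2,\qquad Q=2(a_1b_1+a_2)b_2$$

have thin automata of size $\mathrm{poly}(d)$. Since $P-Q$ is a square, Lemma 4(i) gives a lite POMDP.

Suppose an equivalent POMDP-lite has size $r$. Apply Lemma 4(ii), cutting each word after its second block. For $J=2^{2^{d-4}}$, all the integers in Lemma 6 fit in $2^d$ bits. Hence $r\ge J/(90\log_2J)=2^{\Omega(2^d)}$. ∎

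## V. EXAMPLES

Three small tasks illustrate how the test can fail.

*Negative mass.* In Doorway, let $y=(\text{wait},\text{blocked})$. Then

$$f\cdot y^{et}=(1-4\rho)4^{-et}f_1+4\rho\,2^{-et}f_2.$$

For $\rho>1/4$ the first component has negative mass. Together with (1), this shows that Doorway is lite exactly when $\rho\le1/4$.

*No expansion into modes.* Change Doorway so that $s_3$ passes to $s_1$, rather than $s_2$, with probability $\rho>0$. The door stays blocked for $t$ steps with probability $(1+4\rho t)4^{-t}$. This is not a sum of geometric sequences, so the task is not lite.

*Unbounded depth.* In repeated Tiger, hearing the tiger on the left splits $f$ into two modes, one for each position. Opening a door turns either mode back into a multiple of $f$. Nodes therefore exist at every depth, and no choice of state variables makes the game a POMDP-lite.

## VI. CONCLUSION

Whether a task admits a POMDP-lite model depends on its numerical probabilities as well as its transition graph. Recognizing such tasks is coNEXP-complete, and the smallest model can be doubly exponentially large. Random hidden dynamics can thus give a far more compact description, even when the task does not require them.

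These results concern exact equivalence. We have not matched the polynomials in the upper and lower size bounds. It would also be useful to know which classes of robotic tasks admit a polynomial-time test.

## TECHNICAL PROOFS

### A. Proof of Lemma 1

Every element of $V$ is a linear combination of residuals of $f$, so $\omega$ is finite on $V$. Let $L\subsetneq V$ be a subspace closed under residuals, on which $\omega\le q:=2^{\dim L}$. We construct a larger subspace with the corresponding properties. Starting from $L=\{0\}$, this proves the lemma.

Choose $g\in V\setminus L$ with least $\omega(g)=k$, and write $g=h_1+\dots+h_k$ with each $h_i$ sequential. If $g\cdot u\notin L$, minimality forces every $h_i\cdot u$ to be nonzero.

Suppose $g\cdot u$ and $g\cdot u'$ both lie outside $L$, and $h_i\cdot u'=c_i\,(h_i\cdot u)$ for all $i$. For each $i$, the element $g\cdot u'-c_i\,(g\cdot u)$ of $V$ is a sum of $k-1$ sequential functions, so it lies in $L$. Subtracting gives $(c_i-c_j)(g\cdot u)\in L$. Hence all the $c_i$ are equal, and $g\cdot u'$ is proportional to $g\cdot u$.

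There are finitely many tuples of lines spanned by the $h_i\cdot u$. Therefore the residuals of $g$ outside $L$ lie on finitely many lines.

The *exits* $g\cdot u\sigma\in L$ with $g\cdot u\notin L$ then also lie on finitely many lines. On each such line, fix a generator and write it as a sum of $q$ sequential functions, padding with zeros. Scaling gives a decomposition $v=v^{(1)}+\dots+v^{(q)}$ of every exit.

Let $g'\notin L$ be a residual of $g$. If $w=uz$, where $u$ is the shortest prefix with $g'\cdot u\in L$, put

$$H_i[g'](w)=(g'\cdot u)^{(i)}(z).$$

If there is no such prefix, put $H_i[g'](w)=g'(w)/q$. Then $\sum_iH_i[g']=g'$, and proportional $g'$ give proportional $H_i[g']$. Each residual of $H_i[g']$ is either $H_i[g'\cdot u]$ with $g'\cdot u\notin L$, or a residual of some $v^{(i)}$. So $H_i[g']$ is sequential, and $\omega(g')\le q$.

Let $L'$ be spanned by $L$ and the residuals of $g$, and put $s=\dim L'-\dim L$. Then $L'$ is closed under residuals. Each of its elements is a sum of an element of $L$ and $s$ multiples of residuals of $g$. Thus $\omega\le(s+1)q\le2^{\dim L'}$ on $L'$. ∎

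### B. Proof of Lemma 2

Since $e\ge n$, the Jordan form gives

$$g\cdot y^{et}=\sum_\lambda\lambda^tG_\lambda(t)\qquad(t\ge1).$$

Here $\lambda$ ranges over the nonzero eigenvalues of $M_y^e$, and $G_\lambda$ is a polynomial with coefficients in $V\otimes\mathbb C$.

For every $p\ge1$, the numbers $\lambda^p$ are distinct. Indeed, suppose $\nu^{ep}=\nu'^{ep}$ for nonzero eigenvalues $\nu,\nu'$ of $M_y$. Then $\nu/\nu'$ is a root of unity of degree at most $n^2$ over $\mathbb Q$. Its order $k$ satisfies $k\le2\varphi(k)^2\le2n^4$, where $\varphi$ is Euler's function. So $k$ divides $e$, and $\nu^e=\nu'^e$.

Write $g=\sum_ih_i$ with each $h_i$ sequential. By (3), for a suitable $p$,

$$g\cdot y^{ept}=\sum_i\mu_i^th_i'\qquad(t\ge1).$$

The sequences $t^k\mu^t$, for distinct pairs $(k,\mu)$ with $\mu\ne0$, are linearly independent. Hence each $G_\lambda$ is a constant, namely

$$g_\lambda=\sum_{i:\ \mu_i=\lambda^p}h_i'.$$

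This is real valued, so it lies in $V$. A decomposition with $\omega(g)$ terms gives $\sum_\lambda\omega(g_\lambda)\le\omega(g)$. A nonnegative decomposition gives $g_\lambda\in\mathcal L$, so each nonzero $g_\lambda$ has positive mass.

Finally, $g_\lambda\cdot y^e=\lambda g_\lambda$. When $g_\lambda\ne0$, the nonzero number $\lambda=g_\lambda(y^e)/g_\lambda(\varnothing)$ is therefore positive. ∎

### C. Proof of Lemma 3

*Blocks of equal rank.* Put $k=4K+4$, so that $|w|=k^n$. Cut $w$ into $k$ equal parts. If the matrix of some part has larger rank than the matrix of the whole, repeat inside that part. The initial rank is positive, so this happens at most $n-1$ times. We obtain

$$w=u_0y_1\cdots y_kz_0,$$

where the $y_i$ are nonempty, and each $M_{y_i}$ has the same rank $r\ge1$ as $M_{y_1\cdots y_k}$.

Let the rows of $R_1$ be a basis of the row space of $M_{y_1}$, and put $R_{i+1}=R_iM_{y_{i+1}}$. By equality of ranks, the rows of $R_i$ are a basis of the row space of $M_{y_i}$. So $M_{y_i}=C_iR_i$ for an $n\times r$ matrix $C_i$, and

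$$R_iC_{i+1}=I_r.$$

With $\xi=gM_{u_0}C_1\ne0$, we have $g\cdot u_0y_1\cdots y_i=\xi R_i$.

*Excluding roots of unity.* For an $r\times r$ matrix $G$, define

$$\Delta(G)=\det\sum_{s=0}^{e-1}G^s\otimes G^{e-1-s}.$$

This is the product of $\sum_s\nu^s\nu'^{\,e-1-s}$ over all ordered pairs of eigenvalues of $G$, counted with multiplicity. In particular, $\Delta(I_r)\ne0$.

If $\Delta(G)\ne0$, then $G$ is invertible and its distinct eigenvalues have distinct $e$-th powers. Every eigenvector of $G^e$ is then an eigenvector of $G$. Indeed, its minimal polynomial under $G$ divides some $T^e-\mu$ with $\mu\ne0$. That polynomial has simple roots, and only one of them is an eigenvalue of $G$.

*Choosing three positions.* Consider the $2K+1$ even indices from $2$ to $k-2$. For three such indices $h,i,j$, put

$$B=R_{j+1}C_{h+2},\qquad F=R_iC_{j+1}.$$

Let $Z_i$ list all monomials of degree at most $6en^2$ in the entries of $R_i,R_{i+1},C_{i+1},C_{i+2}$. This vector has at most $K$ coordinates. The quantity $\Delta(B)\Delta(BF)$ is a fixed trilinear function of $(Z_h,Z_i,Z_j)$. It is nonzero when $h=i=j$, because then $B=F=I_r$.

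At most $K$ of the $Z_i$ lie outside the span of their predecessors. At most $K$ lie outside the span of their successors. Some $Z_i$ therefore lies in both spans. Expanding the first and third arguments of the trilinear function gives even indices $h<i<j$ with

$$\Delta(B)\Delta(BF)\ne0.$$

*The alternative.* Put $u=u_0y_1\cdots y_{j+1}$, so that $g\cdot u=\xi R_{j+1}$. Since $h+2\le i$, we can form

$$y'=y_{h+2}\cdots y_{j+1},\qquad y''=y_{h+2}\cdots y_i\,y_{j+1}.$$

Both words have length at most $D$, and

$$R_{j+1}M_{y'}=BR_{j+1},\qquad R_{j+1}M_{y''}=BFR_{j+1}.$$

As $B$ and $BF$ are invertible, $g\cdot u$ lies in the images of both $M_{y'}^e$ and $M_{y''}^e$. If it is not an eigenvector of one of them, (ii) holds.

Otherwise $\xi$ is an eigenvector of $B^e$ and $(BF)^e$, and hence of $B$ and $BF$. So $\xi F=c\,\xi$ for some $c\ne0$. Delete $y_{i+1}\cdots y_j$ from $w$ to get a shorter word $w'$. Then

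$$g\cdot w'=\xi FR_kM_{z_0}=c\,(g\cdot w),$$

and (i) holds. ∎

### D. Proof of Lemma 4

We first show that a thin automaton computes a function in $\mathcal L$. Independently and uniformly choose one initial state, and one successor for each state–letter pair that has several. Multiply each chosen weight by the number of alternatives. The result is a deterministic automaton, whose function is nonnegative and sequential. A run uses each branching pair at most once, so the average of these functions is the original one.

Let $\Gamma$ be the input alphabet, and let $\mathrm{err}(w)$ count the given DFAs that reject $w$. Put $P'=P+\mathrm{err}\cdot Q$, which has a thin automaton of polynomial size. The difference $P'-Q$ equals $P-Q$ on the finite set $\mathcal R$, and equals $P+(\mathrm{err}-1)Q$ elsewhere. By the closure properties of $\mathcal L$,

$$P\ge Q\text{ on }\mathcal R\quad\Longrightarrow\quad P'-Q\in\mathcal L. \tag{7}$$

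*Construction.* The states of the POMDP are those of the automata for $P'$ and $Q$, together with those of Doorway with $\rho=1/2$. The actions are $\Gamma\cup\{\#\}$. The initial belief is $c$ times the initial weights, where $c>0$ normalizes them. We may assume these weights are not all zero, by adding an isolated initial state of final weight zero.

Choose a rational $\kappa>0$ small enough that the following rules define probabilities.

- An action in $\Gamma$ follows each automaton transition on that letter with probability $\kappa$ times its weight.
- From a state of the automaton for $P'$, the action $\#$ leads to $s_1$ with probability $\kappa$ times the final weight. From a state of the automaton for $Q$, it leads to $s_3$ in the same way.
- All remaining probability goes to the free state. In the Doorway states, every action acts as waiting.

The observation is "free" in the free state and "blocked" elsewhere. We identify a word of actions with the history in which all observations are "blocked".

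By (1), $f_3=2f_2-f_1$. So for $w\in\Gamma^*$,

$$f\cdot w\#=c\,\kappa^{|w|+1}\big((P'-Q)(w)\,f_1+2Q(w)\,f_2\big). \tag{8}$$

*Sufficiency.* Suppose $P\ge Q$ on $\mathcal R$. By (7) and (8), the restriction of $f$ to histories with a prefix $w\#$, $w\in\Gamma^*$, is a finite sum of functions

$$w\#z\mapsto\kappa^{|w|}h(w)f_i(z),\qquad i\in\{1,2\},$$

extended by zero elsewhere, with $h$ nonnegative and sequential. These functions are sequential, since $h$, $f_1$ and $f_2$ are.

The rest of $f$ is computed by the POMDP with $s_1,s_2,s_3$ deleted, which is a thin automaton over $\Sigma$. Hence $f\in\mathcal L$, and the POMDP is lite by Theorem 1.

*Necessity and (ii).* Suppose an equivalent POMDP-lite has size $r$. Let $h_i$ be the laws from its reachable states. They are nonnegative and sequential, as shown in the proof of Theorem 1. We have $f\cdot w=\sum_i\alpha_i(w)h_i$ with $\alpha_i(w)\ge0$.

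By (3), there is a $p$ such that

$$h_i(w'\#^{1+pt})=c_i(w')\,\mu_i(w')^t\qquad(t\ge1)$$

for all $i$ and $w'\in\Gamma^*$, with $c_i(w')\ge0$ and $\mu_i(w')>0$. Comparing the coefficient of $4^{-pt}$ with (8) gives

$$c\,\kappa^{|w|+|w'|+1}(P'-Q)(ww')=\sum_i\alpha_i(w)\,c_i(w')\,\mathbf 1\{\mu_i(w')=4^{-p}\}.$$

The right side is nonnegative, and $P'=P$ on $\mathcal R$. This completes (i). Absorbing $c$ and the powers of $\kappa$ into the two factors gives (ii). ∎

### E. Proof of Lemma 5

One DFA checks that there is exactly one marker of level $0$. For $1\le j\le k$, another ignores cells and markers of level above $j$. It checks that every marker of level $j-1$ is immediately followed by $\mathsf L_j\mathsf R_j$, and that level-$j$ markers occur nowhere else. A last DFA checks the insertion rule for cells. By induction on $j$, the words accepted by all of them are exactly the layout words.

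Next build a *selector*, with one state waiting for each marker $\mathsf L_j$ or $\mathsf R_j$. The two states of level $1$ are initial. A waiting state loops on all letters except the one it awaits. On that letter it moves to both waiting states of the next level. At level $k$, it moves instead to a state that selects the following cell and then enters an absorbing accepting state.

The selector is thin. On a layout word, its accepting runs correspond to paths from the root to a leaf, so there is exactly one for each cell.

Take its product with the counting DFA. Give weight $\tau$ to each counted cell passed before the selection. Give the selected cell a weight equal to its digit if it is counted, and weight $0$ otherwise. Give every other transition weight $1$. The run selecting the $i$-th counted cell, for $i\ge0$, contributes $\tau^i$ times its digit. ∎

### F. Proof of Lemma 6

Regard $(a_1,a_2)$ as a row and $(b_1,b_2)$ as a column. There are $m^3$ rows and $3m^3$ columns. Put

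$$\delta=b_2-a_1b_1-a_2,\qquad T=J^5,\qquad S=J^6.$$

Call an entry *near* if $0\le\delta<T$, and *far* if $S\le\delta<S+T$. Since $S+T\le m^2$, each choice of $a_1,a_2,b_1$ gives exactly $T$ far entries. Their total number is $m^4T=m^5J$.

*Rectangles without near entries.* We claim that such a rectangle $\mathcal A\times\mathcal B$ contains at most $9m^5$ far entries. Let $\psi=\mathbf 1_{[S,S+T)}-\mathbf 1_{[0,T)}$ on $\mathbb Z$. Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat\psi(\xi)=\sum_t\psi(t)\chi(-\xi t)$. Define vectors $U(\xi),W(\xi)\in\mathbb C^m$ by

$$U_{a_1}(\xi)=\sum_{a_2:\,(a_1,a_2)\in\mathcal A}\chi(-\xi a_2),\qquad W_{b_1}(\xi)=\sum_{b_2:\,(b_1,b_2)\in\mathcal B}\chi(\xi b_2).$$

Let $E_\xi$ be the $m\times m$ matrix with entries $\chi(-\xi a_1b_1)$. By Fourier inversion, Cauchy–Schwarz and Parseval's identity, the number of far entries in the rectangle is

$$\sum_{\mathcal A\times\mathcal B}\psi(\delta)=\int_{-1/2}^{1/2}\hat\psi(\xi)\,U(\xi)^{\mathsf T}E_\xi W(\xi)\,d\xi\le\sqrt{|\mathcal A||\mathcal B|}\,\sup_{0<|\xi|\le1/2}|\hat\psi(\xi)|\,\|E_\xi\|.$$

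Summing the geometric series gives

$$|\hat\psi(\xi)|\le\min(2,\,2\pi S|\xi|)\,\min\!\Big(T,\frac1{2|\xi|}\Big).$$

If $|\xi|>1/m$, then $|\hat\psi(\xi)|\le m$ and $\|E_\xi\|\le m$.

For $0<|\xi|\le1/m$, we use the large sieve inequality [15]. It states that if the points $x_j$ are $\eta$-separated modulo $1$, then

$$\sum_j\Big|\sum_{b=0}^{m-1}c_b\,\chi(bx_j)\Big|^2\le(m+\eta^{-1})\sum_b|c_b|^2$$

for all complex $c_b$. The points $-\xi a_1$ are $|\xi|$-separated, so $\|E_\xi\|\le\sqrt{2/|\xi|}$. Also $|\hat\psi(\xi)|\le T\sqrt{4\pi S|\xi|}$. The product is at most $T\sqrt{8\pi S}=\sqrt{8\pi}\,m^2$.

The rectangle thus contains at most $\sqrt{24\pi}\,m^5<9m^5$ far entries. Covering all far entries requires at least $J/9$ rectangles without near entries.

*A cover from the decomposition.* We may assume $r\le J^2/2$, since otherwise the lemma holds. Discard zero terms and rescale so that $\max\alpha_i=1$ for each $i$. Then $\beta_i\le\max\delta^2\le9J^{16}$.

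At a far entry, some $i$ satisfies $\alpha_i\beta_i\ge S^2/r\ge2T^2$. This forces $\alpha_i\ge\frac29J^{-6}>J^{-9}$. Choose the integer $j\ge1$ with $2^{-j}<\alpha_i\le2^{1-j}$. Then $j\le10\log_2J$, and the entry lies in the rectangle

$$\{\alpha_i>2^{-j}\}\times\{\beta_i\ge2^jT^2\}.$$

Throughout this rectangle, $\delta^2\ge\alpha_i\beta_i>T^2$, so it contains no near entry. At most $10r\log_2J$ such rectangles cover all far entries. Hence $10r\log_2J\ge J/9$. ∎
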